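# A short proof of exactness for the Liu–Zhao smooth penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty function of Liu and Zhao for a $C^1$ problem with equality and bound constraints depends on an extra variable $\varepsilon\ge0$. Their main theorem excludes Kuhn–Tucker points with $\varepsilon>0$ for large penalty parameters, provided that a certain enlargement of the feasible set is bounded and satisfies the Mangasarian–Fromovitz condition. We prove it in two steps: an identity bounds the penalty parameter in terms of a multiplier estimate, and the Mangasarian–Fromovitz condition bounds that estimate. The same two steps show that a local minimizer satisfying this condition remains a local minimizer after penalization with a large parameter. No error bound or inverse function theorem is used. An example shows that this converse fails under the rank condition printed in the original paper.

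**Keywords:** exact penalty function; Mangasarian–Fromovitz condition; multiplier estimate

## 1 Introduction

A penalty function is exact when one finite value of its parameter suffices to recover the solutions of a constrained problem. The classical exact penalty functions are nonsmooth, while the quadratic penalty function is smooth but in general not exact. Huyer and Neumaier [7] reconciled the two properties by treating the weight of the quadratic term as a variable. Variants of their construction were given by Lian and Zhang [8], Liu and Zhao [9], and Wang, Ma and Zhou [12].

The main result of Liu and Zhao [9, Theorem 3.1] assumes that an explicit set $D'$ containing the feasible set is bounded and satisfies the Mangasarian–Fromovitz condition. It concludes that, for a large penalty parameter $\sigma$, there is no Kuhn–Tucker point at which the added variable $\varepsilon$ is positive. Their proof follows a sequence of such points as $\sigma\to\infty$. It shows that the sequence approaches one of two singularities of the penalty function, excludes one of them by a limiting argument, and excludes the other by a rescaling and a second limiting argument. Their converse theorem is proved separately, by constructing nearby feasible points.

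The closest earlier simplifications are due to Dolgopolik. In [2, Theorems 3 and 5] he gives a short proof of the converse, for the function without a shift in the constraints, assuming metric subregularity. Under the Mangasarian–Fromovitz condition this assumption must be supplied by a result such as Robinson's stability theorem [11]. In [3] he reduces exactness to that of a nonsmooth penalty function. These results concern a given local solution or the global minimizers, and do not exclude other Kuhn–Tucker points. Infeasible stationary points are treated in [4], within a much more general theory based on rates of steepest descent in metric spaces.

Our proof rests on one observation. When the gradient of the penalty function is written in terms of the multiplier estimate $\lambda$, both singularities disappear from the Kuhn–Tucker conditions. The condition in $\varepsilon$ then bounds $\sigma$ by a quadratic polynomial in $\|\lambda\|$, and the condition in $x$ bounds $\|\lambda\|$. No case distinction or rate estimate remains, and the only limiting argument involves neither $\sigma$ nor $\varepsilon$. At a local minimizer satisfying the Mangasarian–Fromovitz condition, the converse follows by applying the same two bounds to a modified objective. Only elementary calculus and compactness are used.

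The ingredients are classical. The vector $\lambda$ is the usual multiplier estimate of penalty methods [5], and Lemma 3.1 is the standard normalization argument for bounded multipliers (cf. Gauvin [6]). Minimizing a localized penalty function over a small ball is a device of McShane [10]; see also [1] for its connection with exact penalties. Our contribution is the shorter argument obtained by combining them.

Section 2 recalls the penalty function and derives the bound on $\sigma$. Section 3 proves the three exactness theorems, numbered as in [9], and explains why the hypothesis of the third has to be corrected. Section 4 comments on the exponents.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $F'(x)$ is the Jacobian of $F$. We write $X=[u,v]=\{x\in\mathbb R^n: u\le x\le v\}$, where infinite bounds are allowed. Local minimizers are always understood relative to the constraints of the problem in question.

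## 2 The penalty function

Let the box $X$ have nonempty interior, and let $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ be $C^1$ on an open set $D\supset X$. The original problem is

$$
\min f(x)\quad\text{s.t.}\quad x\in X,\quad F(x)=0. \tag{$P$}
$$

Fix $w\in\mathbb R^m$, $q>0$, $\bar\varepsilon>0$ and exponents with

$$
0<\beta\le\min\{\alpha,\gamma\}. \tag{2.1}
$$

This covers the exponents of [9], which satisfy $\gamma\ge\alpha\ge2\beta\ge2$. Put $\Delta=\Delta(x,\varepsilon)=\|F(x)-\varepsilon^\gamma w\|^2$. For $\sigma>0$ the penalty function is

$$
f_\sigma(x,\varepsilon)=
\begin{cases}
f(x) & \text{if } \varepsilon=\Delta=0,\\[2pt]
f(x)+\dfrac1{\varepsilon^\alpha}\dfrac{\Delta}{1-q\Delta}+\sigma\varepsilon^\beta & \text{if } \varepsilon>0,\ q\Delta<1,\\[6pt]
+\infty & \text{otherwise,}
\end{cases} \tag{2.2}
$$

and the penalty problem is

$$
\min f_\sigma(x,\varepsilon)\quad\text{s.t.}\quad (x,\varepsilon)\in X\times[0,\bar\varepsilon]. \tag{$P_\sigma$}
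$$

If $f_\sigma$ is finite at a point $(x,\varepsilon)\in X\times[0,\bar\varepsilon]$, then by the triangle inequality $x$ lies in the closed set

$$
D'=\{x\in X:\ \|F(x)\|\le q^{-1/2}+\bar\varepsilon^{\gamma}\|w\|\}.
$$

### 2.1 A bound on the penalty parameter

The function $f_\sigma$ is $C^1$ where $\varepsilon>0$ and $q\Delta<1$. The constraints of $(P_\sigma)$ form a box, so such a point of $X\times(0,\bar\varepsilon]$ is a Kuhn–Tucker point exactly when

$$
\nabla_xf_\sigma(x,\varepsilon)^T(y-x)\ge0\quad\text{for all } y\in X,
\qquad
\partial_\varepsilon f_\sigma(x,\varepsilon)\le0, \tag{2.3}
$$

with equality in the second condition if $\varepsilon<\bar\varepsilon$. Every local minimizer with finite value and $\varepsilon>0$ is such a point.

For $t\ge0$ define the increasing function

$$
S(t)=\frac{\alpha}{4\beta}\,\bar\varepsilon^{\,\alpha-\beta}\,t^2+\frac{\gamma}{\beta}\,\bar\varepsilon^{\,\gamma-\beta}\,\|w\|\,t .
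$$

**Lemma 2.1.** *If $(x,\varepsilon)$ is a Kuhn–Tucker point of $(P_\sigma)$ with $\varepsilon>0$, then there is $\lambda\in\mathbb R^m$ such that*

$$
\bigl(\nabla f(x)+F'(x)^T\lambda\bigr)^T(y-x)\ge0\quad\text{for all } y\in X,
\qquad\text{and}\qquad \sigma\le S(\|\lambda\|).
$$

*Proof.* Set

$$
\lambda=\frac{2\,(F(x)-\varepsilon^\gamma w)}{\varepsilon^\alpha(1-q\Delta)^2},
\qquad\text{so that}\qquad
\frac1{\varepsilon^\alpha}\frac{\Delta}{1-q\Delta}=\frac{\varepsilon^\alpha}{4}(1-q\Delta)^3\|\lambda\|^2 .
$$

The derivative of $t/(1-qt)$ is $(1-qt)^{-2}$. Differentiating (2.2) and then substituting these expressions gives

$$
\begin{aligned}
\nabla_xf_\sigma&=\nabla f(x)+F'(x)^T\lambda,\\
\varepsilon^{1-\beta}\,\partial_\varepsilon f_\sigma&=\beta\sigma-\frac\alpha4\,\varepsilon^{\alpha-\beta}(1-q\Delta)^3\|\lambda\|^2-\gamma\,\varepsilon^{\gamma-\beta}\,w^T\lambda .
\end{aligned} \tag{2.4}
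$$

By (2.1), $\varepsilon\le\bar\varepsilon$ and $0<1-q\Delta\le1$, the last expression is at least $\beta\bigl(\sigma-S(\|\lambda\|)\bigr)$. Both assertions now follow from (2.3). $\square$

## 3 Exactness of the penalty function

As in [9], the *Mangasarian–Fromovitz condition* at $x\in X$ requires that $F'(x)$ have rank $m$ and that some $p\in\mathbb R^n$ satisfy

$$
F'(x)p=0,\qquad p_i>0\ \text{ if } x_i=u_i,\qquad p_i<0\ \text{ if } x_i=v_i. \tag{3.1}
$$

For such a vector, $x+tp$ is an interior point of $X$ for all small $t>0$.

**Lemma 3.1.** *Suppose that the Mangasarian–Fromovitz condition holds at every point of a compact set $K\subset X$. Then there is $\delta>0$, depending only on $F$, $X$ and $K$, with the following property. If $x\in X$, $\operatorname{dist}(x,K)\le\delta$, and $a\in\mathbb R^n$, $\lambda\in\mathbb R^m$ satisfy*

$$
\bigl(a+F'(x)^T\lambda\bigr)^T(y-x)\ge0\quad\text{for all } y\in X, \tag{3.2}
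$$

*then $\|\lambda\|\le\|a\|/\delta$.*

*Proof.* Otherwise, for each $k\ge1$ there is a solution $(x^k,a^k,\lambda^k)$ of (3.2) with $x^k\in X$, $\operatorname{dist}(x^k,K)\le1/k$ and $\|a^k\|<\|\lambda^k\|/k$. Dividing $(a^k,\lambda^k)$ by $\|\lambda^k\|$, we may take $\|\lambda^k\|=1$. A subsequence converges to some $(x,0,\lambda)$ with $x\in K$ and $\|\lambda\|=1$.

In the limit, (3.2) says that the affine function $y\mapsto\lambda^TF'(x)(y-x)$ is nonnegative on $X$. By (3.1) it vanishes at an interior point $x+tp$, so its gradient $F'(x)^T\lambda$ is zero. This is impossible, since $F'(x)$ has rank $m$. $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Suppose that $D'$ is bounded and that the Mangasarian–Fromovitz condition holds throughout $D'$. Under (2.1), there is $\sigma_0$ such that, for every $\sigma>\sigma_0$, problem $(P_\sigma)$ has no Kuhn–Tucker point with $\varepsilon>0$.*

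*Proof.* Any such point has $x\in D'$, so we may assume that the compact set $D'$ is nonempty. Take $\delta$ from Lemma 3.1 with $K=D'$, and put $M=\delta^{-1}\max_{D'}\|\nabla f\|$. At a Kuhn–Tucker point with $\varepsilon>0$, the vector $\lambda$ of Lemma 2.1 satisfies (3.2) with $a=\nabla f(x)$. Hence $\|\lambda\|\le M$ and $\sigma\le S(M)$. Take $\sigma_0=S(M)$. $\square$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, let $\sigma>\sigma_0$ and let $(x^*,\varepsilon^*)$ be a local minimizer of $(P_\sigma)$ with finite value. Then $\varepsilon^*=0$ and $x^*$ is a local minimizer of $(P)$.*

*Proof.* Theorem 3.1 gives $\varepsilon^*=0$, and finiteness then gives $F(x^*)=0$. Since $f_\sigma(x,0)=f(x)$ for every feasible $x$, the point $x^*$ is a local minimizer of $(P)$. $\square$

For the converse we also need to know that $f_\sigma$ attains its minimum on compact sets. The following argument is taken from the proof of [2, Theorem 4].

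**Lemma 3.2.** *For any positive $\alpha,\beta,\gamma$, the function $f_\sigma$ is lower semicontinuous on $X\times[0,\bar\varepsilon]$.*

*Proof.* In all three cases of (2.2),

$$
f_\sigma(x,\varepsilon)=\sup_{t>0}\left[f(x)+\frac{\Delta}{t+\varepsilon^\alpha\max\{0,1-q\Delta\}}+\sigma\varepsilon^\beta\right],
$$

which is a supremum of continuous functions. $\square$

**Theorem 3.3.** *Let $x^*$ be a local minimizer of $(P)$ at which the Mangasarian–Fromovitz condition holds. Under (2.1), there are $\rho>0$ and $\sigma_1$ such that, for every $\sigma>\sigma_1$,*

$$
f_\sigma(x,\varepsilon)>f_\sigma(x^*,0)=f(x^*)
\qquad\text{whenever } x\in X,\ \|x-x^*\|\le\rho,\ 0<\varepsilon\le\bar\varepsilon .
$$

*Moreover, $(x^*,0)$ is a local minimizer of $(P_\sigma)$ for these $\sigma$.*

*Proof.* Take $\delta$ from Lemma 3.1 with $K=\{x^*\}$. Choose $0<\rho\le\delta/2$ so that $x^*$ minimizes $f$ over the feasible points of the compact set $B=\{x\in X:\|x-x^*\|\le2\rho\}$. Define the $C^1$ function

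$$
g(x)=f(x)+c\,\bigl(\max\{0,\|x-x^*\|-\rho\}\bigr)^2,
\qquad\text{where } c\rho^2>f(x^*)-\min_Bf .
$$

Let $g_\sigma$ be the function (2.2) with $g$ in place of $f$, and let $\sigma>\sigma_1:=S\bigl(\delta^{-1}\max_B\|\nabla g\|\bigr)$.

By Lemma 3.2, $g_\sigma$ attains its minimum on $B\times[0,\bar\varepsilon]$. Any minimizer $(x,\varepsilon)$ satisfies

$$
g(x)\le g_\sigma(x,\varepsilon)\le g_\sigma(x^*,0)=f(x^*),
$$

so $\|x-x^*\|<2\rho$ by the choice of $c$. It is therefore a local minimizer of $g_\sigma$ on $X\times[0,\bar\varepsilon]$ with finite value. If $\varepsilon>0$, then Lemma 2.1 for $g$ and Lemma 3.1 with $a=\nabla g(x)$ give $\sigma\le\sigma_1$, a contradiction. Hence $\varepsilon=0$, the point $x$ is feasible, and $g_\sigma(x,0)=g(x)\ge f(x)\ge f(x^*)$.

Thus the minimum of $g_\sigma$ on $B\times[0,\bar\varepsilon]$ equals $f(x^*)$ and is attained only where $\varepsilon=0$. Since $g_\sigma=f_\sigma$ for $\|x-x^*\|\le\rho$, both assertions follow. $\square$

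**Remark.** The hypothesis of Theorem 3.3 differs from the one printed in [9, Theorem 3.3]. There it is assumed that $F'(x^*)$ has rank $m$ and that $u_i<x_i^*<v_i$ for $i=1,\dots,s$, where $m\le s\le n$.

Suppose this is read as saying that the *first $s$ columns* of $F'(x^*)$ have rank $m$, which is automatic when $s=n$. Then Theorem 3.3 applies: choose $p_{s+1},\dots,p_n$ with the signs required in (3.1), and solve $F'(x^*)p=0$ for $p_1,\dots,p_s$. If only the whole Jacobian is assumed to have rank $m$, the printed statement is false.

**Example.** Let $\gamma\ge\alpha\ge\beta>0$, let $w\in\mathbb R$ be arbitrary, and choose an integer $k\ge\alpha/\beta$. Consider

$$
X=[-1,1]\times[0,1],\qquad f(x)=x_1,\qquad F(x)=x_2+x_1^{2k}.
$$

The only feasible point is $x^*=0$, and $F'(0)=(0,1)$, so the printed hypothesis holds with $m=s=1$. At $x=(-\varepsilon^{\beta/2},0)$ we have $\Delta=O(\varepsilon^{2\alpha})$ as $\varepsilon\downarrow0$. For every fixed $\sigma$ and all small $\varepsilon>0$, it follows that

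$$
f_\sigma(x,\varepsilon)=-\varepsilon^{\beta/2}+O(\varepsilon^\beta)<0=f(x^*).
$$

Hence $(x^*,0)$ is not a local minimizer of $(P_\sigma)$ for any $\sigma$.

## 4 Concluding remarks

Under the stated Mangasarian–Fromovitz and boundedness hypotheses, both directions of exactness come from the identities (2.4) and one multiplier bound. The proof also shows what the exponents are for: the powers $\varepsilon^{\alpha-\beta}$ and $\varepsilon^{\gamma-\beta}$ in (2.4) must stay bounded. We claim no priority for this range of exponents. For local exactness with $w=0$, the condition $\beta\le\alpha$ is already contained in [2, Theorem 5].

Condition (2.1) cannot be relaxed in general. Take $X=\mathbb R\times[-1,1]$, $f(x)=-x_1$, $F(x)=x_1$ and $w=1$. The set $D'$ is bounded, the Mangasarian–Fromovitz condition holds everywhere with $p=(0,-x_2)$, and $f$ vanishes on the feasible set. If $\beta>\min\{\alpha,\gamma\}>0$, then for every $\sigma$ and all small $\varepsilon>0$,

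$$
f_\sigma\bigl((\varepsilon^\gamma+\tfrac12\varepsilon^\alpha,\,0),\,\varepsilon\bigr)
=-\varepsilon^\gamma-\bigl(\tfrac14+o(1)\bigr)\varepsilon^\alpha+\sigma\varepsilon^\beta<0 .
$$

So the conclusion of Theorem 3.3 fails at $x^*=0$. By Lemma 3.2 and the compactness of $D'$, problem $(P_\sigma)$ has a global minimizer. Its value is negative, so it has $\varepsilon>0$, and the conclusions of Theorems 3.1 and 3.2 fail as well.
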